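# A short proof of strong convergence for two visco-resolvent algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Kang and Zhu introduced an implicit and an explicit algorithm, in a real Hilbert space, for approximating a fixed point of a nonexpansive mapping that is also a zero of $A+B$. Here $A$ is $\alpha$-inverse strongly monotone and $B$ is maximal monotone. They proved strong convergence when such a point exists, the viscosity term is a contraction, and the parameters satisfy certain control conditions. We derive both theorems, in full, from one lemma about steps that fail to contract the distance to the limit. The proof uses no preliminary bound on the iterates, no preliminary proof of asymptotic regularity, and none of the sequence lemmas of Suzuki, Xu or Maingé. For the explicit algorithm, it suffices that the step sizes stay in a compact subinterval of $(0,2\alpha)$ and that the viscosity weights $\alpha_n\in(0,1)$ and averaging weights $\beta_n\in(0,1)$ satisfy $\alpha_n/\beta_n\to0$ and $\sum_n\alpha_n(1-\beta_n)=\infty$.

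**Keywords:** Monotone operator, nonexpansive mapping, resolvent, viscosity approximation, strong convergence.

**2020 MSC:** 47H05, 47H09, 47J25, 65J15.

## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. Suppose that $A:C\to H$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone with domain in $C$, and $S:C\to C$ is nonexpansive. The problem considered here is to approximate a point of
$$
\Omega=F(S)\cap(A+B)^{-1}0, \tag{1.1}
$$
a set which is assumed to be nonempty. Variational inequalities and equilibrium problems are special cases.

Strongly convergent methods for such problems descend from the implicit scheme of Browder [4], the explicit scheme of Halpern [5], and the viscosity method of Moudafi [8]. Takahashi, Takahashi and Toyoda [11] gave a Halpern-type method for (1.1). Later, Li, Kang and Zhu [6] placed a viscosity term inside the resolvent $J_\lambda=(I+\lambda B)^{-1}$. Their algorithms are
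$$
x_t=J_\lambda\big(t\gamma f(x_t)+(1-t)Sx_t-\lambda ASx_t\big) \tag{1.2}
$$
and
$$
x_{n+1}=\beta_nx_n+(1-\beta_n)J_{\lambda_n}\big(\alpha_n\gamma f(x_n)+(1-\alpha_n)Sx_n-\lambda_nASx_n\big), \tag{1.3}
$$
where $f:C\to H$ is a $\rho$-contraction, $\gamma>0$ and $\gamma\rho<1$. Theorems 3.1 and 3.2 of [6] say that both converge strongly to the point $p=P_\Omega(\gamma f(p))$. In (1.2), $\lambda\in(0,2\alpha)$ is fixed and $t\to0+$. In (1.3), $\alpha_n,\beta_n\in(0,1)$, and for some $[a,b]\subset(0,2\alpha)$ it is assumed that
$$
\begin{gathered}
\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad 0<\liminf_n\beta_n\le\limsup_n\beta_n<1,\\
a(1-\alpha_n)\le\lambda_n\le b(1-\alpha_n),\qquad \lambda_{n+1}-\lambda_n\to0.
\end{gathered} \tag{1.4}
$$

**Remark 1.1.** In [6], each algorithm has its own chain of estimates. For (1.3), the authors first bound the iterates. They obtain $x_{n+1}-x_n\to0$ from the resolvent identity and a lemma of Suzuki [10]. They then show that two further residuals vanish, identify the weak cluster points, and finish with a lemma of Xu [13].

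**Remark 1.2.** The shortest arguments known to us for iterations of this kind avoid Suzuki's lemma, and with it conditions such as $\lambda_{n+1}-\lambda_n\to0$. Most follow Maingé [7], who singles out the indices at which the distance to the limit increases; see Aoyama and Kohsaka [1] and Aoyama and Toyoda [2]. For instance, the proof of [2, Lemma 3.3] bounds the iterates, estimates a limit superior along Maingé's indices, repeats the estimate for the whole sequence, and applies Xu's lemma. Saejung and Yotkaew [9] collect the two cases in a lemma on real sequences, and a related lemma is used in finite dimensions in [3]. Another device keeps the squared residual, divided by $\alpha_n$, inside the error term of Xu's lemma (cf. [12]). These routes still require a bound on the iterates and a separate convergence lemma for real sequences.

We modify Maingé's choice of indices so that these two steps become unnecessary. We select the steps that fail to shrink $\|x_n-p\|^2$ by a prescribed factor $1-\tau_n$, where $\sum_n\tau_n=\infty$. Along these steps, a single inequality gives boundedness, vanishing residuals and strong convergence (Lemma 2.3). The other steps contract by definition. A solution of (1.2) is a step that does not move, so the same lemma also covers the implicit algorithm.

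Besides Maingé's idea, we use Browder's weak compactness argument [4], and the division by $\alpha_n$ is the one mentioned in Remark 1.2. Lemma 2.1 is a form of the standard forward–backward estimate, and Lemma 2.2 is classical. Both are proved below. Our contribution is the choice of indices and the resulting reduction of both theorems to Lemma 2.3.

## 2. Preliminaries

The following assumptions are in force throughout Sections 2 and 3.

* **(H1)** $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $S:C\to C$ is nonexpansive, that is, $1$-Lipschitz.
* **(H2)** $A:C\to H$ satisfies $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in C$, where $\alpha>0$.
* **(H3)** $B$ is a maximal monotone operator on $H$ with domain in $C$, and the set $\Omega$ in (1.1) is nonempty.
* **(H4)** $f:C\to H$ is $\rho$-Lipschitz, $\gamma>0$ and $\gamma\rho<1$.

We write $F(U)$ for the fixed point set of a mapping $U$, $P_K$ for the metric projection onto $K$, and $\to$ and $\rightharpoonup$ for strong and weak convergence.

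Only the following textbook facts are taken for granted.

* Banach's contraction principle holds.
* Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed.
* For nonempty closed convex $K$, the mapping $P_K$ is nonexpansive, and $\langle w-P_Kw,z-P_Kw\rangle\le0$ for $w\in H$ and $z\in K$.
* For $\lambda>0$, the resolvent $J_\lambda$ is single-valued and defined on all of $H$ (Minty's theorem).

By definition, $y=J_\lambda w$ means $w-y\in\lambda By$. So $J_\lambda$ takes values in $C$, and the fixed points of $J_\lambda(I-\lambda A)$ are exactly the zeros of $A+B$. The monotonicity of $B$ gives
$$
\|J_\lambda w-J_\lambda w'\|^2\le\langle w-w',J_\lambda w-J_\lambda w'\rangle, \tag{2.1}
$$
so $J_\lambda$ is nonexpansive.

Put $g=\gamma f$ and $c=1-\gamma\rho\in(0,1]$. Since $g$ is $(1-c)$-Lipschitz,
$$
2\langle g(x)-g(x'),w\rangle\le(1-c)\big(\|x-x'\|^2+\|w\|^2\big),\qquad x,x'\in C,\ w\in H. \tag{2.2}
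$$
Both algorithms are built from the mappings $W_{t,\lambda}:C\to C$ given by
$$
W_{t,\lambda}x=J_\lambda\big(tg(x)+(1-t)Sx-\lambda ASx\big).
$$

**Lemma 2.1.** *Let $t\in[0,1]$, $\lambda>0$, $s,s'\in C$ and $u,u'\in H$. Put*
$$
y=J_\lambda\big(tu+(1-t)s-\lambda As\big),\qquad y'=J_\lambda\big(tu'+(1-t)s'-\lambda As'\big),
$$
*and write $\Delta s=s-s'$, $\Delta u=u-u'$, $\Delta y=y-y'$. Then*
$$
(1+t)\|\Delta y\|^2+\Big(1-t-\frac{\lambda}{2\alpha}\Big)\|\Delta s-\Delta y\|^2\le(1-t)\|\Delta s\|^2+2t\langle\Delta u,\Delta y\rangle.
$$

*Proof.* Let $h=As-As'$. By (H2),
$$
-\langle h,\Delta y\rangle\le\langle h,\Delta s-\Delta y\rangle-\alpha\|h\|^2\le\frac1{4\alpha}\|\Delta s-\Delta y\|^2.
$$
Hence (2.1) gives
$$
2\|\Delta y\|^2\le2t\langle\Delta u,\Delta y\rangle+2(1-t)\langle\Delta s,\Delta y\rangle+\frac{\lambda}{2\alpha}\|\Delta s-\Delta y\|^2.
$$
Now substitute $2\langle\Delta s,\Delta y\rangle=\|\Delta s\|^2+\|\Delta y\|^2-\|\Delta s-\Delta y\|^2$. ∎

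**Lemma 2.2** (Browder's demiclosedness principle). *Let $U:C\to C$ be nonexpansive. If $s_n\in C$, $s_n\rightharpoonup z$ and $s_n-Us_n\to0$, then $z\in F(U)$. Moreover, $F(U)$ is closed and convex.*

*Proof.* Let $D=I-U$. Expanding $\|(z-s)-(Dz-Ds)\|^2\le\|z-s\|^2$ gives
$$
\|Dz-Ds\|^2\le2\langle Dz-Ds,z-s\rangle,\qquad z,s\in C.
$$
The weak limit $z$ lies in $C$, and taking $s=s_n$ with $n\to\infty$ gives $Dz=0$. In particular, $F(U)$ is closed. If $z$ is a convex combination of two fixed points $s$, then the same combination of the two inequalities $\|Dz\|^2\le2\langle Dz,z-s\rangle$ gives $Dz=0$. ∎

By Lemma 2.1 with $t=0$ and $\lambda=\alpha$, the mapping $T=J_\alpha(I-\alpha A):C\to C$ is nonexpansive. So $\Omega=F(S)\cap F(T)$ is closed and convex, and the contraction $P_\Omega\circ g$ has a unique fixed point $p\in\Omega$. With $d=g(p)-p$, we have
$$
\langle d,z-p\rangle\le0,\qquad z\in\Omega. \tag{2.3}
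$$

In the next lemma, the points $x_n$ need not be bounded or related to one another.

**Lemma 2.3.** *Let $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n>0$ satisfy*
$$
\alpha_n/\beta_n\to0,\qquad 0<\liminf_n\lambda_n\le\limsup_n\lambda_n<2\alpha. \tag{2.4}
$$
*Let $x_n\in C$ and $y_n=W_{\alpha_n,\lambda_n}x_n$. If*
$$
(1-c\alpha_n)\|x_n-p\|^2+\beta_n\|x_n-y_n\|^2\le\|y_n-p\|^2 \tag{2.5}
$$
*for all $n$, then $x_n\to p$ and $y_n\to p$.*

*Proof.* Put $s_n=Sx_n$ and $\kappa_n=1-\alpha_n-\lambda_n/(2\alpha)$. By (2.4), $\alpha_n\to0$, and after discarding finitely many terms we have $\inf_n\kappa_n>0$.

Apply Lemma 2.1 with $t=\alpha_n$, $\lambda=\lambda_n$, $(s,u)=(s_n,g(x_n))$ and $s'=u'=p$. Then $y'=p$, $\|\Delta s\|\le\|x_n-p\|$ and $\Delta u=g(x_n)-g(p)+d$. Using (2.2), we obtain
$$
(1+c\alpha_n)\|y_n-p\|^2+\kappa_n\|s_n-y_n\|^2\le(1-c\alpha_n)\|x_n-p\|^2+2\alpha_n\langle d,y_n-p\rangle.
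$$
Add (2.5) and divide by $\alpha_n$:
$$
c\|y_n-p\|^2+\frac{\beta_n}{\alpha_n}\|x_n-y_n\|^2+\frac{\kappa_n}{\alpha_n}\|s_n-y_n\|^2\le2\langle d,y_n-p\rangle. \tag{2.6}
$$

The first term of (2.6) gives $\|y_n-p\|\le2\|d\|/c$, so the right side is bounded. The other two terms have coefficients tending to infinity, so $x_n-y_n\to0$ and $s_n-y_n\to0$. In particular, $\{x_n\}$, $\{s_n\}$ and $\{g(x_n)\}$ are bounded, and
$$
v_n:=\frac{\alpha_n(g(x_n)-s_n)+s_n-y_n}{\lambda_n}\to0.
$$
The definition of $y_n$ says that $v_n-As_n\in By_n$, or equivalently $y_n=J_\alpha(y_n+\alpha v_n-\alpha As_n)$. Since $J_\alpha$ and $S$ are nonexpansive,
$$
\|y_n-Ts_n\|\le\|y_n-s_n\|+\alpha\|v_n\|\to0,\qquad \|s_n-Ss_n\|\le\|x_n-s_n\|\to0.
$$
Thus $s_n-Ts_n\to0$ as well. By Lemma 2.2, every weak cluster point of $\{s_n\}$, and hence of the bounded sequence $\{y_n\}$, lies in $\Omega$. So (2.3) gives $\limsup_n\langle d,y_n-p\rangle\le0$. Now (2.6) yields $y_n\to p$, and therefore $x_n\to p$. ∎

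## 3. Main results

We treat the implicit algorithm first.

**Theorem 3.1.** *Assume (H1)–(H4), and fix $\lambda\in(0,2\alpha)$. For each $t\in\big(0,1-\frac{\lambda}{2\alpha}\big)$, equation (1.2) has exactly one solution $x_t\in C$. As $t\to0+$, these solutions tend in norm to $p=P_\Omega(\gamma f(p))$, and*
$$
\langle\gamma f(p)-p,\,p-z\rangle\ge0,\qquad z\in\Omega. \tag{3.1}
$$

*Proof.* For $x,x'\in C$, apply Lemma 2.1 to $(s,u)=(Sx,g(x))$ and $(s',u')=(Sx',g(x'))$. The coefficient $1-t-\lambda/(2\alpha)$ is positive, so (2.2) gives
$$
(1+ct)\|W_{t,\lambda}x-W_{t,\lambda}x'\|^2\le(1-ct)\|x-x'\|^2.
$$
Thus $W_{t,\lambda}$ is a contraction of $C$ and has a unique fixed point $x_t$.

Let $t_n\to0$ within the given interval. Take $\alpha_n=t_n$, $\beta_n=\frac12$, $\lambda_n=\lambda$ and $x_n=x_{t_n}$ in Lemma 2.3. Then $y_n=x_n$, so (2.5) holds and $x_{t_n}\to p$. Finally, (3.1) is (2.3). ∎

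**Theorem 3.2.** *Assume (H1)–(H4). Let $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n>0$ satisfy*

* *(i) $\alpha_n/\beta_n\to0$;*
* *(ii) $\sum_n\alpha_n(1-\beta_n)=\infty$;*
* *(iii) $0<\liminf_n\lambda_n\le\limsup_n\lambda_n<2\alpha$.*

*Then, for every $x_0\in C$, the iterates (1.3) tend in norm to $p=P_\Omega(\gamma f(p))$, which satisfies (3.1). In particular, this holds under the conditions (1.4).*

*Proof.* Put $y_n=W_{\alpha_n,\lambda_n}x_n$, $e_n=\|x_n-p\|^2$ and $\tau_n=c\alpha_n(1-\beta_n)\in(0,1)$. Since $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n$, all iterates lie in $C$ and
$$
e_{n+1}=\beta_ne_n+(1-\beta_n)\big(\|y_n-p\|^2-\beta_n\|x_n-y_n\|^2\big).
$$
Hence (2.5) is equivalent to $e_{n+1}\ge(1-\tau_n)e_n$.

Fix $\varepsilon>0$, and suppose that $e_{n+1}>\max\{\varepsilon,(1-\tau_n)e_n\}$ for infinitely many $n$. Along these indices, Lemma 2.3 gives $x_n\to p$ and $y_n\to p$, and hence $x_{n+1}\to p$. This contradicts $e_{n+1}>\varepsilon$. So there is $N$ such that
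$$
e_{n+1}\le\max\{\varepsilon,(1-\tau_n)e_n\},\qquad n\ge N.
$$
Iterating gives $e_{n+1}\le\max\big\{\varepsilon,\ e_N\prod_{j=N}^n(1-\tau_j)\big\}$. The product tends to $0$ by (ii), so $\limsup_ne_n\le\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to p$.

Finally, the first line of (1.4) implies (i) and (ii). Its bounds on $\lambda_n$ give $a\le\liminf_n\lambda_n\le\limsup_n\lambda_n\le b$, which implies (iii). ∎

Taking $f=0$ gives the minimum norm results.

**Corollary 3.3.** *Assume (H1)–(H3), and let $f=0$. With parameters as in Theorems 3.1 and 3.2 respectively, the net (1.2) and the sequence (1.3) converge strongly to the element of least norm in $\Omega$. When $S=I$, this is the zero of $A+B$ of least norm.*

**Remark 3.4.** Theorem 3.1 is [6, Theorem 3.1], and Theorem 3.2 contains [6, Theorem 3.2]. The hypothesis $\lambda_{n+1}-\lambda_n\to0$ is not used, and $\beta_n$ may tend to $0$ or to $1$. For example, (i) and (ii) hold for $\alpha_n=(n+2)^{-1/2}$ with either $\beta_n=(n+2)^{-1/4}$ or $\beta_n=1-(n+2)^{-1/4}$.

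## 4. Applications

The results of [6] on equilibrium problems follow under the same weaker conditions. Suppose that $G:C\times C\to\mathbb R$ has the following properties for all $x,y,z\in C$:

* **(E1)** $G(x,x)=0$;
* **(E2)** $G(x,y)+G(y,x)\le0$;
* **(E3)** $\limsup_{t\downarrow0}G(x+t(z-x),y)\le G(x,y)$;
* **(E4)** the function $G(x,\cdot)$ is lower semicontinuous and convex.

Write $EP(G)=\{x\in C: G(x,y)\ge0\text{ for all }y\in C\}$. We quote one known result, which is needed only in this section.

**Lemma 4.1** ([11]). *Under (E1)–(E4), define*
$$
B_Gx=\{v\in H:G(x,y)\ge\langle v,y-x\rangle\text{ for all }y\in C\}
$$
*for $x\in C$, and $B_Gx=\emptyset$ otherwise. Then $B_G$ is maximal monotone and $B_G^{-1}0=EP(G)$. For $r>0$ and $x\in H$, the point $T_rx=(I+rB_G)^{-1}x$ is the unique $z\in C$ such that $G(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$.*

**Theorem 4.2.** *Assume (H1), (E1)–(E4) and $F(S)\cap EP(G)\ne\emptyset$. Let $q$ be the element of least norm in this intersection.*

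*(a) Fix $r>0$. For each $t\in(0,1)$, there is a unique $x_t\in C$ with $x_t=T_r((1-t)Sx_t)$, and $x_t\to q$ as $t\to0+$.*

*(b) Let $\alpha_n,\beta_n\in(0,1)$ satisfy (i) and (ii) of Theorem 3.2, and let $\{\lambda_n\}$ lie in a compact subinterval of $(0,\infty)$. For every $x_0\in C$, the iterates*
$$
x_{n+1}=\beta_nx_n+(1-\beta_n)T_{\lambda_n}\big((1-\alpha_n)Sx_n\big)
$$
*converge strongly to $q$.*

*Proof.* Take $A=0$, $B=B_G$ and $f=0$. Then (H2) holds for every $\alpha>0$, and neither algorithm depends on $\alpha$. For a given $t\in(0,1)$, Theorem 3.1 with $2\alpha>r/(1-t)$ shows that $x_t$ exists and is unique. Corollary 3.3 gives the convergence in (a) on choosing $2\alpha>r$, and in (b) on choosing $2\alpha>\sup_n\lambda_n$. ∎
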